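\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\W}{\mathcal W_2}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\title{Uniform in Time Convergence of Gaussian--Stein\\ Variational Gradient Descent Beyond Gaussian Targets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gaussian--SVGD is Stein variational gradient descent with a bilinear kernel and a Gaussian initial law. Liu, Ghosal, Balasubramanian and Pillai proved that its particles approximate the mean-field flow uniformly in time when the target is Gaussian, and conjectured that this persists for other targets. We prove the conjecture for every log-concave target whose potential is $C^2$ with a polynomially bounded Hessian. The error has exactly the order of the Wasserstein error of an independent Gaussian sample. The result covers both the idealized system in the conjecture and the algorithm that only evaluates gradients at the particles, and it has a high-probability version in discrete time. Without log-concavity there is a dichotomy: if the mean-field flow tends to a nondegenerate critical point, uniform in time convergence holds exactly when that point is a local minimum. It therefore holds for generic confining targets and almost every initial mean and covariance, but not always. We also show that, for non-elliptical targets in dimension at least two, individual particles separate from their mean-field copies at times of order $\sqrt N$, although the distributions stay close forever.
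\end{abstract}

\section{Introduction}

Let $\rho^*\propto e^{-V}$ be a density on $\R^d$ known up to normalization. Gaussian variational inference (GVI) looks for the Gaussian $\rho$ that minimizes $\operatorname{KL}(\rho\,\|\,\rho^*)$. Stein variational gradient descent (SVGD; \citealp{LW16}) moves $N$ particles along a velocity field built from a kernel and from $\nabla V$. For a bilinear kernel this field is affine. A Gaussian initial law then stays Gaussian in the mean-field limit, and SVGD becomes a deterministic particle method for GVI \citep{GPO21,LGBP23}, called Gaussian--SVGD.

Write $\zeta^N_t$ for the empirical measure of the particles and $\rho_t$ for the mean-field law. Three questions arise.
\begin{enumerate}[noitemsep,label=(\alph*)]
\item How fast does $\rho_t$ reach equilibrium?
\item Is $\zeta^N_t$ close to $\rho_t$ at all times?
\item How far is $\zeta^N_t$ from the equilibrium, as a function of both $N$ and $t$?
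\end{enumerate}
\citet{LGBP23} answered (a) for smooth, strongly log-concave targets. Their Theorem~3.7 answers (b) for Gaussian targets: $\sup_t\E\W^2(\zeta^N_t,\rho_t)$ is at most of the order of the error of $N$ independent Gaussian samples. After their Theorem~4.3 they conjecture uniform in time convergence for non-Gaussian targets, and they list (c) for log-concave and more general targets as open.

The strongest later result on (b) that we know of is due to \citet[Proposition~5.8 and Corollary~5.9]{BBK26}. Still for a Gaussian target, they move the supremum over time inside the expectation, and they obtain a mean squared error $O(1/N)$ for the first two moments, also from non-Gaussian initial laws. They transfer the moment bound to other targets by changing the kernel, using a diffeomorphism that carries the target to a Gaussian.

Both arguments use the fact that, for quadratic $V$, the sample mean and covariance of SVGD satisfy a closed equation. For other potentials they do not. The particles also rotate in a way that depends on the sample, and the mean-field flow has no restoring force against this rotation. We control the closure error simultaneously over all rotations, and apply stability only to the mean and covariance. Our contributions are as follows; see also Table~\ref{tab}.

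\begin{itemize}[leftmargin=0.2in]
\item \textbf{\textit{Mean-field results.}} The flow converges exponentially for log-concave targets, without strong convexity or a bounded Hessian. Under strong convexity we remove the smoothness constant from the rate (Theorem~\ref{thm:mf}).
\item \textbf{\textit{Finite-particle results.}} Our main result, Theorem~\ref{thm:main}, answers (b) and (c) for log-concave targets with the original kernels, and gives a matching lower bound for (b). Theorem~\ref{thm:explicit} makes the constants explicit for the Bures--Wasserstein kernel. Theorem~\ref{thm:disc} treats discrete time. Theorem~\ref{thm:labels} shows that the usual coupling with independent copies cannot prove these results.
\item \textbf{\textit{General targets.}} The same bounds hold whenever the mean-field limit is a nondegenerate local minimum, which is the generic case. They fail when it is a saddle (Theorems~\ref{thm:saddle} and~\ref{thm:generic}).
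\end{itemize}

\begin{table}[t]
\centering
\caption{Uniform in time bounds for bilinear kernels and Gaussian initialization; $r_N$ is defined in \eqref{eq:rN}.}\label{tab}
\begin{tabular}{lll}
\toprule
 & Target & Bound\\
\midrule
\citet{LGBP23} & Gaussian & $\sup_t\E\W^2\lesssim r_N$\\
\citet{BBK26} & Gaussian & $\E\sup_t\W^2\lesssim r_N$\\
This paper & log-concave, or generic & $\E\sup_t\W^2\asymp\E\inf_t\W^2\asymp r_N$\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}

We write $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|$ for the spectral norm, and $\zeta[\psi]=\int\psi\,d\zeta$. Let $\Theta=\R^d\times\operatorname{Sym}^+(d,\R)$. For $\theta=(\mu,\Sigma)\in\Theta$ put $\rho_\theta=\mathcal N(\mu,\Sigma)$, and let $\gamma=\mathcal N(0,I)$. The mean and covariance of a measure $\zeta$ form the pair $\theta(\zeta)$. The following assumption is in force throughout.

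\begin{assumption}\label{ass}
$V\in C^2(\R^d)$, and for some $a_0,b_0>0$ and $s\in(0,1]$,
\[
V(x)\ge a_0|x|^s-b_0,\qquad \|\nabla^2V(x)\|\le b_0(1+|x|)^{b_0}.
\]
\end{assumption}
The first inequality is automatic if $V$ is convex and $e^{-V}$ is integrable. Up to a constant, $\operatorname{KL}(\rho_\theta\,\|\,\rho^*)$ equals
\[
F(\theta)=\rho_\theta[V]-\tfrac12\log\det\Sigma .
\]
For every polynomially bounded $\psi$, the map $\theta\mapsto\rho_\theta[\psi]$ is smooth, as one sees by differentiating the density. In particular $F$ is smooth.

\paragraph{Bilinear Kernels.}
We allow any kernel $K_\theta(x,y)=1+(x-c_\theta)^\top P_\theta(y-c_\theta)$, where $c_\theta\in\R^d$ and $P_\theta\succ0$ depend smoothly on the current mean and covariance. The kernels $K_1,\dots,K_4$ of \citet{LGBP23} correspond to
\[
(c_\theta,P_\theta)=(0,I),\quad(\mu,I),\quad(\mu,\Sigma^{-1}),\quad\bigl(\mu,((1-\nu)\Sigma+\nu I)^{-1}\bigr).
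\]
Put $\varphi(x)=(\nabla V(x),\nabla V(x)x^\top)$. For $u=(g,J)\in\R^d\times\R^{d\times d}$ define the affine field
\begin{equation}\label{eq:v}
v_{\theta,u}(x)=B(x-c_\theta)-g,\qquad B=(I-J+gc_\theta^\top)P_\theta .
\end{equation}
If $\theta=\theta(\zeta)$, the SVGD velocity $\int(\nabla_yK_\theta(x,y)-K_\theta(x,y)\nabla V(y))\,\zeta(dy)$ equals $v_{\theta,\zeta[\varphi]}(x)$.

\paragraph{The Mean-Field Flow.}
Transport by $\mathrm{id}+hv_{\theta,u}$ changes the mean and covariance from $\theta$ to $\theta+h\Phi_h(\theta,u)$, where
\[
\Phi_h(\theta,u)=\bigl(v_{\theta,u}(\mu),\ B\Sigma+\Sigma B^\top+hB\Sigma B^\top\bigr).
\]
Set $\bar u(\theta)=\rho_\theta[\varphi]$. Mean-field Gaussian--SVGD is the curve $\rho_t=\rho_{\theta_t}$ given by
\begin{equation}\label{eq:mf}
\dot\theta_t=f(\theta_t),\qquad f(\theta)=\Phi_0(\theta,\bar u(\theta)).
\end{equation}
Its version with step size $h$ is $\theta^h_{k+1}=\Psi_h(\theta^h_k)$, where $\theta^h_0=\theta_0$ and $\Psi_h(\theta)=\theta+h\Phi_h(\theta,\bar u(\theta))$.

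\begin{definition}
A critical point $\theta_*$ of $F$ is \emph{stable} if $\nabla^2F(\theta_*)\succ0$. It is a \emph{saddle} if $\nabla^2F(\theta_*)$ is invertible and has a negative eigenvalue. At a stable point, $\lambda$ denotes the least eigenvalue of $-Df(\theta_*)$; these eigenvalues are positive by Lemma~\ref{lem:grad}.
\end{definition}

\paragraph{Particle Systems.}
Let $N>d$, let $z_1,\dots,z_N$ be independent with law $\gamma$, and let $\gamma_N$ be their empirical measure. The particles solve
\begin{equation}\label{eq:part}
\dot x_i=v_{\theta^N_t,\,u(\zeta^N_t)}(x_i),\qquad x_i(0)=\mu_0+\Sigma_0^{1/2}z_i,\qquad\theta^N_t=\theta(\zeta^N_t).
\end{equation}
The condition $N>d$ is exactly what makes the initial sample covariance almost surely nonsingular. With $(\mu,\Sigma)=\theta(\zeta)$, we consider three choices of $u$:
\[
\text{(S)}\ \ u(\zeta)=\zeta[\varphi],\qquad
\text{(E)}\ \ u(\zeta)=\bar u(\theta(\zeta)),\qquad
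\text{(H)}\ \ u(\zeta)=\bigl(\zeta[\nabla V],\ \zeta[\nabla^2V]\Sigma+\zeta[\nabla V]\mu^\top\bigr).
\]
Scheme (S) is ordinary SVGD. It coincides with Algorithm~2 of \citet{LGBP23} when the mean Hessian is estimated by $\zeta[\nabla V(x)(x-\mu)^\top]\Sigma^{-1}$. Scheme (H) is that algorithm with the sample mean of the Hessians. Scheme (E) uses exact Gaussian integrals and is the system in their conjecture.

The benchmark for all our bounds is the error of an independent sample. For $N\ge3$,
\begin{equation}\label{eq:rN}
r_N:=\E\W^2(\gamma_N,\gamma)\le C_d\times
\begin{cases}N^{-1}\log\log N,&d=1,\\ N^{-1}(\log N)^2,&d=2,\\ N^{-2/d},&d\ge3\end{cases}
\end{equation}
\citep{BL19,Led19,LZ21}. For $d=1$ the reverse inequality also holds with another constant \citep{BL19}. Projecting on a coordinate shows that $Nr_N\to\infty$ in every dimension.

Unless stated otherwise, constants may depend on $d$, $V$, $\theta_0$ and the kernel. They never depend on $N$, the time or the step size.

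\section{Dynamics of Gaussian--SVGD for Log-Concave Targets}

\subsection{Mean-Field Analysis}\label{sec:mf}

\begin{theorem}[Mean-field convergence]\label{thm:mf}
Equation \eqref{eq:mf} has a global solution for every $\theta_0\in\Theta$.
\begin{enumerate}[noitemsep,label=(\roman*)]
\item If $\theta_t$ tends to a stable point $\theta_*$, then $|\theta_t-\theta_*|\le Ce^{-\lambda t}$.
\item If $V$ is convex, $F$ has exactly one critical point $\theta_*=(\mu_*,\Sigma_*)$. It minimizes $F$, is stable, and attracts every solution.
\item If $\nabla^2V\succeq\alpha I$ with $\alpha>0$, then $\lambda\ge\alpha/(\alpha(1+|\mu_*|^2)+1)$ for $K_1$, and $\lambda\ge\min\{\alpha,1\}$ for $K_2$.
\end{enumerate}
\end{theorem}

Theorem~4.2 of \citet{LGBP23} assumes in addition that $\nabla^2V\preceq\beta I$, and its lower bound on the rate for $K_1$ is $\alpha/(\beta(1+|\mu_*|^2)+1)$. Part (iii) answers their question of whether that assumption can be dropped.

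\subsection{Finite-Particle Systems}\label{sec:fp}

\begin{theorem}[Uniform in time convergence]\label{thm:main}
Suppose that $V$ is convex or, more generally, that $\theta_t$ tends to a stable point $\theta_*$. For schemes \textup{(S)} and \textup{(E)}, system \eqref{eq:part} almost surely has a global solution, and for every $N>d$,
\begin{equation}\label{eq:main}
\E\sup_{t\ge0}\W^2(\zeta^N_t,\rho_t)\le Cr_N,\qquad
\E\sup_{t\ge0}|\theta^N_t-\theta_t|^2\le\frac CN .
\end{equation}
Conversely, $\E\inf_{t\ge0}\W^2(\zeta^N_t,\rho_t)\ge r_N/C$ for all sufficiently large $N$.
\end{theorem}

Combining this with Theorem~\ref{thm:mf} answers question (c):
\[
\E\W^2(\zeta^N_t,\rho_{\theta_*})\le C(e^{-2\lambda t}+r_N),\qquad
\E|\theta^N_t-\theta_*|^2\le C(e^{-2\lambda t}+N^{-1}).
\]
The theorem applies, for example, to logistic regression with a flat prior whenever the posterior is proper. That target is not strongly log-concave, and it is the one on which \citet{LGBP23} found numerical evidence for their conjecture.

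\paragraph{Explicit Constants.}
For $K_3$, the mean-field flow is the Bures--Wasserstein gradient flow, which contracts under strong convexity \citep{LCBBR22}. In this case we can track every parameter.

\begin{theorem}[Explicit bound]\label{thm:explicit}
Suppose $\alpha I\preceq\nabla^2V\preceq\beta I$ with $\alpha>0$, and use scheme \textup{(S)} with $K_3$. Put
\[
\kappa=\beta/\alpha,\quad R^2=\max\{\|\Sigma_0\|,1/\alpha\},\quad D_0=\W(\rho_0,\rho_{\theta_*}),\quad \ell=\log\bigl(N(1+D_0/R)\bigr).
\]
There is a universal constant $C$ such that, if $N>d$ and $N\ge Cd^2\ell$,
\[
\E\sup_{t\ge0}\W^2(\rho_{\theta^N_t},\rho_t)\le C\kappa^2R^2\frac{d^2\ell}N,\qquad
\E\sup_{t\ge0}\W^2(\zeta^N_t,\rho_t)\le CR^2\Bigl(r_N+\kappa^2\frac{d^2\ell}N\Bigr).
\]
\end{theorem}

When $\Sigma_0=I$, the first error is already of order $d^2/N$ at $t=0$. So the dependence on $d$ and $N$ is optimal up to the logarithm.

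\paragraph{Discrete-Time Analysis.}
Let $\zeta^{N,h}_k$ be the empirical measure after $k$ explicit Euler steps of size $h$ for \eqref{eq:part}.

\begin{theorem}[Discrete time]\label{thm:disc}
Assume the hypothesis of Theorem~\ref{thm:main} and use \textup{(S)}, \textup{(E)} or \textup{(H)}. For \textup{(H)}, assume also that $V\in C^3$ with polynomially bounded third derivatives. There are $h_0>0$ and events $\mathcal A_N$, with $\Prob(\mathcal A_N^c)=O(N^{-p})$ for every $p$, such that the following holds for all $h\in(0,h_0]$. The iterates $\theta^h_k$ are well defined and satisfy $|\theta^h_k-\theta_*|\le Ce^{-\lambda hk/2}$. On $\mathcal A_N$ the particle iterates are well defined, and
\[
\E\Bigl[1_{\mathcal A_N}\sup_{k\ge0}\W^2(\zeta^{N,h}_k,\rho_{\theta^h_k})\Bigr]\le Cr_N,\qquad
\E\Bigl[1_{\mathcal A_N}\sup_{k\ge0}|\theta(\zeta^{N,h}_k)-\theta^h_k|^2\Bigr]\le\frac CN .
\]
\end{theorem}

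The step size need not shrink with $N$, and it does not shift the equilibrium. Some exceptional event is necessary. For $d=1$, $V(x)=x^2/2$ and $K_2$, the sample variance follows $\Sigma\mapsto(1+h-h\Sigma)^2\Sigma$. It diverges if initially $\Sigma>1+2/h$, which has positive probability.

\paragraph{Individual Particles.}
The classical route to such bounds couples $x_i$ with the solution of $\dot{\bar x}_i=v_{\theta_t,\bar u(\theta_t)}(\bar x_i)$, $\bar x_i(0)=x_i(0)$. The $\bar x_i(t)$ are independent with law $\rho_t$. Let $D_N(t)^2=N^{-1}\sum_i|x_i(t)-\bar x_i(t)|^2$.

\begin{theorem}[Lifetime of the coupling]\label{thm:labels}
Assume the hypothesis of Theorem~\ref{thm:main} and use \textup{(S)}. If $t_N=o(\sqrt N)$, then $\sup_{t\le t_N}D_N(t)\to0$ in probability. Suppose further that $d\ge2$ and that no invertible affine map $T$ makes $V\circ T$ radial. Then, for every $\tau>0$,
\[
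\lim_{\delta\downarrow0}\limsup_{N\to\infty}\Prob\Bigl(\sup_{t\le\tau\sqrt N}D_N(t)\le\delta\Bigr)=0 .
\]
\end{theorem}

\section{Beyond Log-Concave Targets}\label{sec:gen}

Among nondegenerate limits, the stability hypothesis of Theorem~\ref{thm:main} is also necessary.

\begin{theorem}[Failure at saddles]\label{thm:saddle}
Suppose $\theta_t$ tends to a saddle, and use \textup{(S)} or \textup{(E)}. There is $c>0$ such that
\[
\lim_{N\to\infty}\Prob\Bigl(\liminf_{t\to\infty}\W(\zeta^N_t,\rho_t)\ge c\Bigr)=1 .
\]
Consequently, if $\theta_t$ tends to a nondegenerate critical point, then $\sup_t\E\W^2(\zeta^N_t,\rho_t)\to0$ if and only if that point is a local minimum of $F$.
\end{theorem}

Saddles occur already for $d=1$. Take $V(x)=\frac{11}{12}x^2-\frac1{12}x^4+\frac1{540}x^6$. Then $F$ is even in $\mu$, and
\[
\partial_\Sigma F(0,\Sigma)=\frac{(\Sigma-1)(\Sigma-2)(\Sigma-3)}{12\Sigma},\qquad
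\nabla^2F(0,2)=\operatorname{diag}\bigl(\tfrac12,-\tfrac1{24}\bigr).
\]
Uniform in time convergence therefore fails from $\rho_0=\mathcal N(0,2)$, so the conjecture cannot hold for all targets and all initializations. The next result shows that failure is exceptional.

\begin{theorem}[Generic targets]\label{thm:generic}
For Lebesgue-almost every $(b,Q)\in\R^d\times\operatorname{Sym}^+(d,\R)$, the potential $V(x)+b^\top x+\frac12x^\top Qx$ has the following property. The set of $\theta_0$ from which \eqref{eq:mf} tends to a stable point is open and has a null complement in $\Theta$. Theorems~\ref{thm:main} and~\ref{thm:disc} apply to every such $\theta_0$.
\end{theorem}

\section{Discussion}

\paragraph{Other Related Works.}
For Gaussian targets, \citet{LW18} showed that fixed points of SVGD with a linear kernel match the first two moments, and \citet{SL25} studied the kernels $1+x^\top Py$ and acceleration. For kernels of infinite rank, \citet{BBK26} obtain logarithmic or iterated-logarithmic rates for time averages. \citet{TdH26} obtain a logarithmic uniform in time rate for a target-adapted kernel on compact manifolds, and \citet{BK26} obtain polynomial rates after adding Langevin noise. Those flows aim at $\rho^*$ itself, while Gaussian--SVGD aims at a Gaussian approximation of it.

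\paragraph{Origins of the Methods.}
The gradient structure in Appendix~\ref{app:metric} is that of \citet{LGBP23}, who also split time into an initial interval and a contracting phase. The particle free energy appears in \citet{GPO21}, and it is the fixed-sample objective of \citet{GIB23} and \citet{BDS23}. The convexity in Appendix~\ref{app:mf} is the displacement convexity of \citet{McC97}, applied to GVI by \citet{LCBBR22}. Linearization of GVI flows at the optimum was used by \citet{CHHRS23}. Lemma~\ref{lem:stab} is a form of classical stability under persistent perturbations. The proof of Theorem~\ref{thm:saddle} adapts the cone argument of stable manifold theory, in the spirit of \citet{LSJR16}.

\paragraph{Limitations.}
We do not treat limits at which $\nabla^2F$ is singular. These do not occur for log-concave or generic targets. Outside Theorem~\ref{thm:explicit}, the constants $C$ and $h_0$ are not explicit.

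\section{Conclusion}

Gaussian--SVGD follows its mean-field limit for all time, at the independent-sampling rate, whenever that limit tends to a nondegenerate local minimum. This includes all log-concave targets satisfying Assumption~\ref{ass}. Polynomial dependence on the dimension for $K_1$ and $K_2$, and the behavior near degenerate minima, are natural next questions.

\begin{thebibliography}{99}\small
\bibitem[Balasubramanian et al.(2026)]{BBK26} K. Balasubramanian, S. Banerjee and A. Korba. Uniform-in-time propagation-of-chaos for Stein variational gradient descent. arXiv:2607.00149, 2026.
\bibitem[Banerjee and Kim(2026)]{BK26} S. Banerjee and D. Kim. Quantitative target convergence and uniform-in-time propagation of chaos for Langevin-regularized SVGD. arXiv:2608.28827, 2026.
\bibitem[Bhatia et al.(2019)]{BJL19} R. Bhatia, T. Jain and Y. Lim. On the Bures--Wasserstein distance between positive definite matrices. \emph{Expo. Math.} 37, 2019.
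\bibitem[Bobkov and Ledoux(2019)]{BL19} S. Bobkov and M. Ledoux. One-dimensional empirical measures, order statistics, and Kantorovich transport distances. \emph{Mem. Amer. Math. Soc.} 261, 2019.
\bibitem[Burroni et al.(2023)]{BDS23} J. Burroni, J. Domke and D. Sheldon. Sample average approximation for black-box VI. arXiv:2304.06803, 2023.
\bibitem[Chen et al.(2023)]{CHHRS23} Y. Chen, D. Z. Huang, J. Huang, S. Reich and A. M. Stuart. Gradient flows for sampling: mean-field models, Gaussian approximations and affine invariance. arXiv:2302.11024, 2023.
\bibitem[Galy-Fajou et al.(2021)]{GPO21} T. Galy-Fajou, V. Perrone and M. Opper. Flexible and efficient inference with particles for the variational Gaussian approximation. \emph{Entropy} 23, 2021.
\bibitem[Giordano et al.(2023)]{GIB23} R. Giordano, M. Ingram and T. Broderick. Black box variational inference with a deterministic objective. arXiv:2304.05527, 2023.
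\bibitem[Lambert et al.(2022)]{LCBBR22} M. Lambert, S. Chewi, F. Bach, S. Bonnabel and P. Rigollet. Variational inference via Wasserstein gradient flows. \emph{NeurIPS}, 2022.
\bibitem[Ledoux(2019)]{Led19} M. Ledoux. On optimal matching of Gaussian samples. \emph{J. Math. Sci.} 238, 2019.
\bibitem[Ledoux and Zhu(2021)]{LZ21} M. Ledoux and J.-X. Zhu. On optimal matching of Gaussian samples III. \emph{Probab. Math. Statist.} 41, 2021.
\bibitem[Lee et al.(2016)]{LSJR16} J. D. Lee, M. Simchowitz, M. I. Jordan and B. Recht. Gradient descent only converges to minimizers. \emph{COLT}, 2016.
\bibitem[Liu and Wang(2016)]{LW16} Q. Liu and D. Wang. Stein variational gradient descent: a general purpose Bayesian inference algorithm. \emph{NeurIPS}, 2016.
\bibitem[Liu and Wang(2018)]{LW18} Q. Liu and D. Wang. Stein variational gradient descent as moment matching. \emph{NeurIPS}, 2018.
\bibitem[Liu et al.(2023)]{LGBP23} T. Liu, P. Ghosal, K. Balasubramanian and N. S. Pillai. Towards understanding the dynamics of Gaussian--Stein variational gradient descent. arXiv:2305.14076, 2023.
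\bibitem[McCann(1997)]{McC97} R. J. McCann. A convexity principle for interacting gases. \emph{Adv. Math.} 128, 1997.
\bibitem[Pisier(1986)]{Pis86} G. Pisier. Probabilistic methods in the geometry of Banach spaces. \emph{Lecture Notes in Math.} 1206, 1986.
\bibitem[Stein and Li(2025)]{SL25} V. Stein and W. Li. Towards understanding accelerated Stein variational gradient flow. arXiv:2509.04008, 2025.
\bibitem[Teolis and de Hoop(2026)]{TdH26} T. Teolis and M. V. de Hoop. Target-adapted Green--Bessel SVGD: uniform-in-time propagation of chaos and last-iterate consistency. arXiv:2609.08122, 2026.
\bibitem[Vershynin(2012)]{Ver12} R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In \emph{Compressed Sensing}, Cambridge University Press, 2012.
\end{thebibliography}

\appendix

\section{Details on the Gaussian--Stein Metric}\label{app:metric}

We identify an affine map $Tz=Az+a$ with the matrix $(A,a)$, and put $\vartheta(T)=(a,AA^\top)$. Thus $T_\#\gamma=\rho_{\vartheta(T)}$. We write $(\bar z,S_N)=\theta(\gamma_N)$. All particles follow the same affine field $v_t$, so
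\begin{equation}\label{eq:affine}
x_i(t)=T_tz_i,\qquad \dot T_t=v_t\circ T_t,\qquad T_0=(\Sigma_0^{1/2},\mu_0).
\end{equation}

For $\theta\in\Theta$ and an affine field $w(x)=L(x-c_\theta)+l$, define
\[
\|w\|_\theta^2=\tr(LP_\theta^{-1}L^\top)+|l|^2,\qquad
\pi_\theta w=(w(\mu),\,L\Sigma+\Sigma L^\top).
\]
The map $\pi_\theta$ is onto $\R^d\times\operatorname{Sym}(d,\R)$, even if $L$ is required to be symmetric, because the Lyapunov equation is solvable. For a measure $\zeta$ with $\theta(\zeta)=\theta$, let $\mathcal F(\zeta)=\zeta[V]-\frac12\log\det\Sigma$. When $\zeta$ is transported by $w$, the derivative of $\theta(\zeta)$ is $\pi_\theta w$. With $(g,J)=\zeta[\varphi]$, the derivative of $\mathcal F$ is
\begin{equation}\label{eq:first}
\zeta[\nabla V\cdot w]-\tr L=-\langle I-J+gc_\theta^\top,L\rangle+g\cdot l=-\langle v_{\theta,\zeta[\varphi]},w\rangle_\theta .
\end{equation}

\begin{lemma}\label{lem:grad}
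We have $f=-\mathsf M\nabla F$, where $\mathsf M(\theta)=\pi_\theta\pi_\theta^*\succ0$. At a critical point $\theta_*$, the field $v_{\theta_*,\bar u(\theta_*)}$ vanishes. Moreover, $Df(\theta_*)$ is self-adjoint for $\langle\xi,\xi'\rangle_*=\langle\xi,\mathsf M(\theta_*)^{-1}\xi'\rangle$, and
\[
\langle\xi,Df(\theta_*)\xi\rangle_*=-\nabla^2F(\theta_*)[\xi,\xi],\qquad |\pi_{\theta_*}w|_*\le\|w\|_{\theta_*}.
\]
\end{lemma}

\begin{proof}
Taking $\zeta=\rho_\theta$ in \eqref{eq:first} gives $v_{\theta,\bar u(\theta)}=-\pi_\theta^*\nabla F(\theta)$. Apply $\pi_\theta$ to obtain $f$. At a critical point, $Df=-\mathsf M\nabla^2F$. The last inequality holds because $\pi^*(\pi\pi^*)^{-1}\pi$ is an orthogonal projection.
\end{proof}

Let $\mathcal X\subset(\R^d)^N$ be the open set of configurations with nonsingular sample covariance.

\begin{lemma}\label{lem:global}
The sublevel sets of $F$ are compact in $\Theta$. For \textup{(S)} and \textup{(E)}, every solution starting in $\mathcal X$ is global and relatively compact in $\mathcal X$, and the velocity field vanishes at each of its limit points. For the initialization in \eqref{eq:part}, there is $q<\infty$ such that $\E\sup_t\zeta^N_t[|x|^2]^4\le CN^q$ for all $N>d$.
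\end{lemma}

\begin{proof}
Put $M=\zeta[|x|^2]$, and suppose $\zeta[|x|^s]\ge M^{s/2}/n$ for some $n\ge1$. For an empirical measure of $N$ points this holds with $n=N$, by considering the largest point. For Gaussians it holds with $n=n(d,s)$, by homogeneity and compactness. We have $\det\Sigma\le M^d$ and
\[
\tfrac d2\log M\le\tfrac{2d}sM^{s/4}\le\tfrac{a_0}{2n}M^{s/2}+Cn .
\]
Assumption~\ref{ass} therefore gives
\begin{equation}\label{eq:coercive}
M\le C\bigl(n^2+n\mathcal F(\zeta)_+\bigr)^{2/s},\qquad \log\det\Sigma\ge-2\mathcal F(\zeta)-2b_0 .
\end{equation}
This proves the claim about $F$.

Use the energy $\mathcal F(\zeta^N_t)$ for (S), and $F(\theta^N_t)$ for (E). By \eqref{eq:first}, its derivative is $-\|v_t\|^2_{\theta^N_t}$. Hence \eqref{eq:coercive} confines the solution to a compact subset of $\mathcal X$, where the equation is $C^1$. The solution is global, and the claim on limit points is LaSalle's invariance principle.

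For some $q'$, the initial energy is at most $C(1+\gamma_N[|z|^{q'}])+\frac12(-\log\det S_N)_+$. By Bartlett's decomposition, $\det(NS_N)$ is distributed as a product of independent variables $\chi^2_{N-1},\dots,\chi^2_{N-d}$. Each stochastically dominates $\chi^2_1$, whose logarithm has all moments. The positive part of the initial energy thus has $L^p$ norm at most $C_p\log N$. Now apply \eqref{eq:coercive}.
\end{proof}

\section{Proofs for Section~\ref{sec:mf}}\label{app:mf}

\begin{proof}[Proof of Theorem~\ref{thm:mf}]
By Lemmas~\ref{lem:grad} and~\ref{lem:global}, the solution is global and relatively compact, and its limit points are critical for $F$.

(i) Let $\xi_t=\theta_t-\theta_*$. For large $t$, Lemma~\ref{lem:grad} and Taylor's formula give
\[
\tfrac12\tfrac d{dt}|\xi_t|_*^2\le(-\lambda+C|\xi_t|_*)|\xi_t|_*^2 .
\]
This first yields $|\xi_t|_*=O(e^{-\lambda t/2})$. Hence $|\xi_t|_*$ is integrable, and the same inequality yields $|\xi_t|_*=O(e^{-\lambda t})$.

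(ii) Let $w(x)=H(x-\mu)+e$ with $H$ symmetric. As long as $I+rH\succ0$, let $\theta(r)$ be the parameter of $(\mathrm{id}+rw)_\#\rho_\theta$. Then
\begin{equation}\label{eq:second}
\frac{d^2}{dr^2}F(\theta(r))=\rho_\theta\bigl[w^\top\nabla^2V(x+rw)\,w\bigr]+|H(I+rH)^{-1}|^2 .
\end{equation}
This is positive when $w\ne0$. For $H\neq0$ that is clear. For $H=0$, vanishing would make $V$ affine on all lines in the direction $e$, contradicting Assumption~\ref{ass}.

Any $(\mu',\Sigma')\in\Theta$ equals $\theta(1)$ for $e=\mu'-\mu$ and $I+H=\Sigma^{-1/2}(\Sigma^{1/2}\Sigma'\Sigma^{1/2})^{1/2}\Sigma^{-1/2}$. So every critical point is a strict global minimizer. There is exactly one, since the sublevel sets are compact, and every solution tends to it. At $\theta=\theta_*$ and $r=0$, the left side of \eqref{eq:second} is $\nabla^2F(\theta_*)[\xi,\xi]$ with $\xi=\pi_{\theta_*}w$. Every $\xi$ has this form, so $\theta_*$ is stable.

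(iii) For such $\xi$ and $w$, \eqref{eq:second} gives $\nabla^2F(\theta_*)[\xi,\xi]\ge\alpha|e|^2+|H|^2$. For $K_2$ we have $|\xi|_*^2\le\|w\|_{\theta_*}^2=|H|^2+|e|^2$. For $K_1$, Cauchy--Schwarz gives
\[
|\xi|_*^2\le|H|^2+|e-H\mu_*|^2\le(1+|\mu_*|^2+\alpha^{-1})(\alpha|e|^2+|H|^2).
\]
Since $\lambda=\min_{\xi\ne0}\nabla^2F(\theta_*)[\xi,\xi]/|\xi|_*^2$, both bounds follow.
\end{proof}

\section{Proofs of Uniform in Time Convergence}

\begin{lemma}\label{lem:ep}
Let $\psi(T,z)$ be $C^1$ in $T\in\R^{d\times(d+1)}$. Suppose that $|\psi|+|\nabla_T\psi|$ is bounded by a polynomial in $|z|$ on the ball $\{|T|\le R_0\}$. Then the $C^{0,1/2}$ norm on this ball of
\[
Z_N(T)=\sqrt N(\gamma_N-\gamma)[\psi(T,\cdot)]
\]
is bounded in every $L^p$, $p<\infty$, uniformly in $N$.
\end{lemma}

\begin{proof}
We may take $p\ge2(d^2+d)$. Morrey's inequality gives
\[
\|Z_N\|_{C^{0,1/2}}^p\le C_p\int_{|T|\le R_0}\bigl(|Z_N(T)|^p+|\nabla Z_N(T)|^p\bigr)\,dT .
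\]
For fixed $T$, both $Z_N(T)$ and $\nabla Z_N(T)$ are normalized sums of independent centered variables. By the Marcinkiewicz--Zygmund inequality, their $p$th moments are bounded uniformly in $N$ and $T$.
\end{proof}

The next lemma replaces exact moment closure. It holds for all $T$ at once, so it applies to the sample-dependent maps $T_t$.

\begin{lemma}[Approximate closure]\label{lem:closure}
Let $\mathcal K\subset\Theta$ be compact, and fix one of the three schemes, with the extra assumption of Theorem~\ref{thm:disc} for \textup{(H)}. There are random variables $\eps_N\ge|\bar z|+|S_N-I|$, with $\E\eps_N^p\le C_pN^{-p/2}$ for every $p\geq1$, such that the following holds on $\{\eps_N\le1/2\}$. For every $T=(A,a)$ such that $\zeta=T_\#\gamma_N$ has $\theta:=\theta(\zeta)\in\mathcal K$,
\[
|T|+\|A^{-1}\|\le C,\qquad |\theta-\vartheta(T)|+|u(\zeta)-\bar u(\theta)|\le C\eps_N .
\]
\end{lemma}

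\begin{proof}
Let $\delta_N=|\bar z|+|S_N-I|$. We have $\theta=(\mu,\Sigma)=(a+A\bar z,AS_NA^\top)$. If $\delta_N\le1/2$, then $\frac23\Sigma\preceq AA^\top\preceq2\Sigma$. Hence $|T|+\|A^{-1}\|\le R_0$ for some $R_0=R_0(\mathcal K)$. It follows that $\vartheta(T)$ lies in a fixed compact subset of $\Theta$, and that $|\theta-\vartheta(T)|\le C\delta_N$.

Let $\psi=\varphi$ for (S) and (E), and $\psi=(\nabla V,\nabla^2V)$ for (H). Define
\[
\eps_N=\delta_N+\sup_{|T|\le R_0}|(\gamma_N-\gamma)[\psi\circ T]| .
\]
Its moments are bounded as claimed, by Lemma~\ref{lem:ep} and the usual moment bounds for $\bar z$ and $S_N$. Since $\theta\mapsto\rho_\theta[\psi]$ is smooth,
\[
|\zeta[\psi]-\rho_\theta[\psi]|\le\eps_N+|\rho_{\vartheta(T)}[\psi]-\rho_\theta[\psi]|\le C\eps_N .
\]
This proves the claim for (S), and for (E) we have $u(\zeta)=\bar u(\theta)$. For (H), use also the integration by parts formula $\rho_\theta[\nabla V(x)x^\top]=\rho_\theta[\nabla^2V]\Sigma+\rho_\theta[\nabla V]\mu^\top$.
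\end{proof}

\begin{lemma}[Persistent perturbations]\label{lem:stab}
Suppose $\theta_t$ tends to a stable point $\theta_*$. There are a compact set $\mathcal K\subset\Theta$ and constants $\eta,h_0,C>0$ such that the following hold whenever $0\le\eps\le\eta$, $0<h\le h_0$ and $|y_0-\theta_0|\le\eps$.
\begin{enumerate}[noitemsep,label=(\alph*)]
\item If $y_t$ is $C^1$ and $|\dot y_t-f(y_t)|\le\eps$ whenever $y_t\in\mathcal K$, then $y_t\in\mathcal K$ and $|y_t-\theta_t|\le C\eps$ for all $t$.
\item If $|y_{k+1}-\Psi_h(y_k)|\le h\eps$ whenever $y_k\in\mathcal K$, then $y_k\in\mathcal K$ and $|y_k-\theta^h_k|\le C\eps$ for all $k$. Also, $|\theta^h_k-\theta_*|\le Ce^{-\lambda hk/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may measure all distances in the equivalent norm $|\cdot|_*$. Choose $r>0$ with two properties. First, the closed convex hull $\mathcal K$ of the $2r$-neighborhood of the trajectory is a compact subset of $\Theta$. Second, $\langle\xi,Df(\theta)\xi\rangle_*\le-\frac34\lambda|\xi|_*^2$ when $|\theta-\theta_*|_*\le2r$. Let $\mathcal B_t$ be the closed ball of radius $r$ about $\theta_t$, and choose $t_1$ so that $\theta_*\in\mathcal B_t$ for $t\ge t_1$.

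On $\mathcal K$ we have $D\Psi_h=I+hDf+O(h^2)$. Put $\omega(t)=L$ for $t<t_1$ and $\omega(t)=-\lambda/2$ for $t\ge t_1$, with $L$ large. Then, for small $h\le\min\{1,1/\lambda\}$ and $y,y'\in\mathcal B_t$,
\[
\langle y-y',f(y)-f(y')\rangle_*\le\omega(t)|y-y'|_*^2,\qquad
|\Psi_h(y)-\Psi_h(y')|_*\le(1+h\omega(t))|y-y'|_* .
\]
Set $C_1=(2+t_1)e^{L(t_1+1)}+2/\lambda$.

(a) While $y_t\in\mathcal B_t$, the distance $D=|y_t-\theta_t|_*$ satisfies $\dot D\le\omega D+\eps$ almost everywhere. Hence $D\le C_1\eps$. If $C_1\eta<r$, then $y_t$ never leaves $\mathcal B_t$.

(b) A nonnegative sequence with $D_0\le e$ and $D_{k+1}\le(1+h\omega(kh))D_k+he$ is bounded by $C_1e$. The exact flow satisfies $|\theta_{(k+1)h}-\Psi_h(\theta_{kh})|_*\le C_2h^2$. Choose $\eta$ and $h_0$ with $C_1(\eta+C_2h_0)<r$. Induction with $D_k=|y_k-\theta_{kh}|_*$ and $e=\eps+C_2h$ shows that $y_k\in\mathcal B_{kh}$ for all $k$. This applies in particular to $\theta^h_k$. We can now take $D_k=|y_k-\theta^h_k|_*$ and $e=\eps$. Finally, $\Psi_h(\theta_*)=\theta_*$ by Lemma~\ref{lem:grad}. So $|\theta^h_k-\theta_*|_*$ contracts by the factor $1-h\lambda/2$ once $kh\ge t_1$.
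\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Global existence is in Lemma~\ref{lem:global}. The convex case is a special case of the stable one, by Theorem~\ref{thm:mf}. Take $\mathcal K$ from Lemma~\ref{lem:stab}, and then $\eps_N$ from Lemma~\ref{lem:closure}. Let $\mathcal A_N=\{\eps_N\le\eta'\}$ for a small constant $\eta'\le1/2$. Markov's inequality gives $\Prob(\mathcal A_N^c)\le C_pN^{-p}$ for every $p$.

\textbf{Step I: mean and covariance.} We have $\dot\theta^N_t=\Phi_0(\theta^N_t,u(\zeta^N_t))$, and $\Phi_0$ is smooth. On $\mathcal A_N$, \eqref{eq:affine} and Lemma~\ref{lem:closure} give $|\dot\theta^N_t-f(\theta^N_t)|\le C\eps_N$ whenever $\theta^N_t\in\mathcal K$. Also $|\theta^N_0-\theta_0|\le C\eps_N$. Lemmas~\ref{lem:stab}(a) and~\ref{lem:closure} then show that, on $\mathcal A_N$ and for all $t$,
\begin{equation}\label{eq:good}
|T_t|+\|A_t^{-1}\|\le C,\qquad
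|\theta^N_t-\theta_t|+|\vartheta(T_t)-\theta_t|+|u(\zeta^N_t)-\bar u(\theta_t)|\le C\eps_N .
\end{equation}

\textbf{Step II: Wasserstein distance.} Let $w_N=\W(\gamma_N,\gamma)$. Pushing couplings forward by $T_t$ and by $T_t^{-1}$ gives
\[
\|A_t^{-1}\|^{-1}w_N\le\W(\zeta^N_t,\rho_{\vartheta(T_t)})\le\|A_t\|w_N .
\]
On compact subsets of $\Theta$, we have $\W(\rho_\theta,\rho_{\theta'})\le|\mu-\mu'|+|\Sigma^{1/2}-\Sigma'^{1/2}|\le C|\theta-\theta'|$. Hence, on $\mathcal A_N$ and for all $t$,
\begin{equation}\label{eq:two}
C^{-1}w_N-C\eps_N\le\W(\zeta^N_t,\rho_t)\le Cw_N+C\eps_N .
\end{equation}

\textbf{Step III: the exceptional event.} Both suprema in \eqref{eq:main} are at most $C(1+\sup_t\zeta^N_t[|x|^2]^2)$. By Lemma~\ref{lem:global} and Cauchy--Schwarz, their expectations over $\mathcal A_N^c$ are at most $CN^{q/2}\Prob(\mathcal A_N^c)^{1/2}\le C/N$. Since $r_N\ge\E|\bar z|^2=d/N$, the bounds \eqref{eq:good} and \eqref{eq:two} prove \eqref{eq:main}.

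\textbf{Step IV: the lower bound.} The moments $\E w_N^4$ are bounded, so $\E[w_N^21_{\mathcal A_N^c}]\le C/N$. The left inequality in \eqref{eq:two} now gives $r_N\le C\,\E\inf_t\W^2(\zeta^N_t,\rho_t)+C/N$. The claim follows because $Nr_N\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:disc}]
Define $\mathcal A_N$ as above. Each Euler step applies one affine map to all particles, so $\zeta^{N,h}_k$ is an affine image of $\gamma_N$. Its parameter $y_k$ satisfies $y_{k+1}=y_k+h\Phi_h(y_k,u(\zeta^{N,h}_k))$. On $\mathcal A_N$, Lemma~\ref{lem:closure} gives $|y_{k+1}-\Psi_h(y_k)|\le Ch\eps_N$ whenever $y_k\in\mathcal K$. By Lemma~\ref{lem:stab}(b), all iterates exist and $|y_k-\theta^h_k|\le C\eps_N$. Step II applies without change. Take expectations on $\mathcal A_N$.
\end{proof}

\section{Remaining Proofs for Section~\ref{sec:fp}}

We use three standard inequalities, with universal constants. Write $\tilde z=(z,1)\in\R^{d+1}$.
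\begin{enumerate}[noitemsep,label=(F\arabic*)]
\item For $p\ge2$, $\|\psi-\gamma[\psi]\|_{L^p(\gamma)}\le C\sqrt p\,\|\nabla\psi\|_{L^p(\gamma)}$ \citep{Pis86}.
\item If $\gamma[\psi]=0$ and $\|\psi\|_{L^p(\gamma)}\le pb$ for all $p\ge2$, then $\Prob(|\gamma_N[\psi]|>Cb(\sqrt{y/N}+y/N))\le2e^{-y}$ for $y>0$ \citep[Proposition~5.16]{Ver12}.
\item If $N\ge Cd$, then $\gamma_N[\tilde z\tilde z^\top]\succeq I/4$ with probability at least $1-2e^{-N/C}$ \citep[Theorem~5.39]{Ver12}.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:explicit}]
In this proof $C$ is universal. Let $\hat z_i=S_N^{-1/2}(z_i-\bar z)$, with empirical measure $\hat\gamma$, and put
\[
\Delta^2=\frac1N\sum_i|\hat z_i-z_i|^2=|\bar z|^2+|S_N^{1/2}-I|^2 .
\]
Then $\E\Delta^2\le\E|\bar z|^2+\E|S_N-I|^2\le Cd^2/N$. For $\nu\in\{\gamma,\hat\gamma\}$ define $G_\nu(T)=\nu[\nabla V(Tz)\tilde z^\top]$. The coordinates of $\tilde z$ are orthonormal in $L^2(\nu)$. Strong convexity and Bessel's inequality therefore give
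\begin{equation}\label{eq:mono}
\langle T-T',G_\nu(T)-G_\nu(T')\rangle\ge\alpha|T-T'|^2,\qquad |G_\nu(T)-G_\nu(T')|\le\beta|T-T'| .
\end{equation}

\textbf{Step I: contraction modulo rotations.} Write $x_i(t)=\hat T_t\hat z_i$. By \eqref{eq:v}, $\hat T_t$ solves
\[
\dot T=(A^{-\top},0)-G_\nu(T)
\]
with $\nu=\hat\gamma$. Let $\bar T_t$ solve the same equation with $\nu=\gamma$ and $\bar T_0=(\Sigma_0^{1/2},\mu_0)$, so that $\vartheta(\bar T_t)=\theta_t$. For every orthogonal $O$, the curve $\bar T_t\circ O$ also solves the equation for $\gamma$. By the Procrustes formula for the distance between Gaussians \citep{BJL19},
\[
D(t):=\W(\rho_{\theta^N_t},\rho_t)=\min_O|\hat T_t-\bar T_t\circ O|,\qquad D(0)\le R\Delta .
\]
Fix $t$, write $\hat T_t=(A,a)$, and let $T'=(A',a')=\bar T_t\circ O$ attain the minimum. Then $A'^\top A\succ0$, so $Q=A'^{-1}A=(A'^\top A')^{-1}A'^\top A$ has positive eigenvalues. Hence
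\[
\langle A-A',A^{-\top}-A'^{-\top}\rangle=2d-\tr Q-\tr Q^{-1}\le0 .
\]
Keeping $O$ fixed and using \eqref{eq:mono}, the upper right derivative of $D^2/2$ is at most
\[
-\alpha D^2+D\,|G_{\hat\gamma}(T')-G_\gamma(T')| .
\]
The same computation for two mean-field solutions gives $|\mu_t-\mu_*|\le\W(\rho_t,\rho_{\theta_*})\le D_0$. Also $\dot\Sigma_t=2I-\Gamma_t\Sigma_t-\Sigma_t\Gamma_t$ with $\Gamma_t=\rho_t[\nabla^2V]\succeq\alpha I$. So the right derivative of $\|\Sigma_t\|$ is at most $2-2\alpha\|\Sigma_t\|$, and $\|\Sigma_t\|\le R^2$. Thus $T'$ lies in $\mathcal S=\{(A,a):\|A\|\le R,\ |a-\mu_*|\le D_0\}$, and
\begin{equation}\label{eq:supD}
\sup_tD(t)\le R\Delta+\mathcal E/\alpha,\qquad\mathcal E=\sup_{T\in\mathcal S}|G_{\hat\gamma}(T)-G_\gamma(T)| .
\end{equation}

\textbf{Step II: reduction to finitely many averages.} For $T\in\mathcal S$ let $\phi_T(z)=\nabla V(Tz)-G_\gamma(T)\tilde z$. Then
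\[
\gamma[\phi_T\tilde z^\top]=0,\qquad \hat\gamma[\phi_T\tilde z^\top]=G_{\hat\gamma}(T)-G_\gamma(T).
\]
Gaussian integration by parts gives $D\phi_T(z)=(\nabla^2V(Tz)-\gamma[\nabla^2V\circ T])A$, so $\phi_T$ is $\beta R$-Lipschitz. As it is centered under $\gamma$, we have $|\phi_T(z)|\le\beta R(|z|+\sqrt d)$. By Bessel's inequality, $\mathcal E\le2\beta R\sqrt d$ always.

Give $(\R^d)^N$ the norm $(N^{-1}\sum_i|y_i|^2)^{1/2}$. Then $|\hat\gamma[\phi_T\tilde z^\top]|$ is the norm of the orthogonal projection of $(\phi_T(\hat z_i))_i$ on the subspace
\[
\{(U\hat z_i)_i:U\text{ affine}\}=\{(Uz_i)_i:U\text{ affine}\}.
\]
Replacing $\phi_T(\hat z_i)$ by $\phi_T(z_i)$ changes this norm by at most $\beta R\Delta$. On the event in (F3), the new projection has norm at most $2\sup_{|U|=1}\gamma_N[\phi_T(z)\cdot Uz]$.

Take an $(R/N)$-net of $\mathcal S$ and a $\frac12$-net of $\{|U|=1\}$. By the volume bound, they can be chosen so that their product $\mathcal N$ has at most $e^{Cd^2\ell}$ elements. On the event in (F3), \eqref{eq:mono} gives
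\[
\mathcal E\le\frac{2\beta R}N+\beta R\Delta+4\max_{(T,U)\in\mathcal N}|\gamma_N[\psi_{T,U}]|,\qquad\psi_{T,U}(z)=\phi_T(z)\cdot Uz .
\]

\textbf{Step III: concentration.} Let $U_0$ be the linear part of $U$, with columns $u_j$. We have $\gamma[\psi_{T,U}]=0$ and $|\nabla\psi_{T,U}|\le\beta R|Uz|+|U_0^\top\phi_T|$. Minkowski's inequality and (F1) give
\[
\|U_0^\top\phi_T\|_{L^p}^2\le\sum_j\|u_j\cdot\phi_T\|_{L^p}^2\le Cp\beta^2R^2,\qquad \|Uz\|_{L^p}^2\le Cp .
\]
Applying (F1) again, $\|\psi_{T,U}\|_{L^p}\le Cp\beta R$. Now use (F2), take a union bound over $\mathcal N$, and integrate the tail. Since $N\ge Cd^2\ell$, the maximum above has second moment at most $C\beta^2R^2d^2\ell/N$. The complement of the event in (F3) contributes at most $8\beta^2R^2de^{-N/C}$ to $\E\mathcal E^2$. So $\E\mathcal E^2\le C\beta^2R^2d^2\ell/N$, and \eqref{eq:supD} proves the first bound.

For the second, the triangle inequality through $T'_\#\hat\gamma$ gives $\W(\zeta^N_t,\rho_t)\le D(t)+R(\Delta+\W(\gamma_N,\gamma))$.
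\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:labels}]
We work on $\mathcal A_N$. Write $\bar x_i(t)=\bar T_tz_i$, where $\dot{\bar T}_t=\bar v_t\circ\bar T_t$ and $\bar v_t=v_{\theta_t,\bar u(\theta_t)}$. Since $|\bar z|+|S_N-I|\le1/2$, the quantities $D_N(t)$ and $|T_t-\bar T_t|$ are comparable up to constants.

By Lemma~\ref{lem:grad} and Theorem~\ref{thm:mf}, $|\bar v_t|\le Ce^{-\lambda t}$. Hence $\bar T_t$ converges to a map $\bar T_\infty$, which is invertible because $\vartheta(\bar T_\infty)=\theta_*$. By \eqref{eq:good}, $|v_t-\bar v_t|\le C\eps_N$, so
\[
\tfrac d{dt}|T_t-\bar T_t|\le C\eps_N+Ce^{-\lambda t}|T_t-\bar T_t| .
\]
Gr\"onwall's inequality gives $D_N(t)\le C\eps_Nt$. This proves the first claim.

Now suppose that $d\ge2$ and that $V\circ\bar T_\infty$ is not radial. For a skew-symmetric matrix $Y$ and $T=(A,a)$, put
\[
\psi(T,z)=\nabla V(Tz)\cdot AYz=\tfrac d{dr}V(Te^{rY}z)\big|_{r=0}.
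\]
The matrices $e^{Y}$ act transitively on spheres, so we can choose $Y$ with $\psi(\bar T_\infty,\cdot)\not\equiv0$. Rotation invariance gives $\gamma[\psi(T,\cdot)]=0$ for every $T$. Put $Z_N(T)=\sqrt N\gamma_N[\psi(T,\cdot)]$. By the central limit theorem, $Z_N(\bar T_\infty)$ tends in law to a nondegenerate Gaussian.

Apply \eqref{eq:first} to $w(x)=A_tYA_t^{-1}(x-a_t)$, whose linear part has trace zero. With \eqref{eq:good}, this gives
\begin{equation}\label{eq:torque}
|Z_N(T_t)|\le C\sqrt N\,\|v_t\|_{\theta^N_t}.
\end{equation}
Let $\Xi_N$ be the sum of the $C^{0,1/2}$ norms of $Z_N$ and of $T\mapsto\sqrt N(\gamma_N-\gamma)[V\circ T]$, on a fixed ball containing $\bar T_\infty$ and all $T_t$. By Lemma~\ref{lem:ep}, $\E\Xi_N\le C$.

Fix $\delta\in(0,1)$ and suppose $D_N\le\delta$ on $I_N=[\tau\sqrt N/2,\tau\sqrt N]$. For large $N$, we then have $|T_t-\bar T_\infty|\le C\delta$ on $I_N$. The energy is
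\[
\mathcal F(\zeta^N_t)=F(\vartheta(T_t))+(\gamma_N-\gamma)[V\circ T_t]-\tfrac12\log\det S_N .
\]
Since $\theta_*$ is critical, $|F(\vartheta(T_t))-F(\theta_*)|\le C(\eps_N^2+e^{-2\lambda t})$. The energy lost over $I_N$ is therefore
\[
\int_{I_N}\|v_t\|^2_{\theta^N_t}\,dt\le C\bigl(\eps_N^2+e^{-\lambda\tau\sqrt N}+N^{-1/2}\Xi_N\delta^{1/2}\bigr).
\]
Use \eqref{eq:torque} at a time in $I_N$ where the integrand is smallest, and then the H\"older bound on $Z_N$. We obtain
\[
|Z_N(\bar T_\infty)|\le C_\tau\bigl(\Xi_N\delta^{1/2}+(\Xi_N\delta^{1/2})^{1/2}+N^{1/4}\eps_N+N^{1/4}e^{-\lambda\tau\sqrt N/2}\bigr).
\]
The last two terms tend to zero in probability. Outside an event of probability $C\delta^{1/4}$, we have $\Xi_N\le\delta^{-1/4}$, and then the first two terms sum to at most $2\delta^{1/8}$. The Gaussian limit has a bounded density, so the $\limsup$ in the theorem is at most $C_\tau\delta^{1/8}$.
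\end{proof}

\section{Proofs for Section~\ref{sec:gen}}

\begin{proof}[Proof of Theorem~\ref{thm:saddle}]
Let $\theta_*$ be the saddle, and let $\mathcal U=\{|\theta-\theta_*|_*\le r\}$, with $r$ small. Invertible affine maps act freely on $\mathcal X$, and the particle flow preserves each orbit.

\textbf{Step I: coordinates on an orbit.} For $X\in\mathcal X$, let $\hat z_i$ be its centered and whitened points, and let $\hat\gamma_X$ be their empirical measure. By polar decomposition, the orbit of $X$ is parametrized by $(\theta,O)\in\Theta\times O(d)$ through $x_i=\mu+\Sigma^{1/2}O\hat z_i$.

Put $e_X(T)=(\hat\gamma_X-\gamma)[\varphi\circ T]$ for (S), and $e_X=0$ for (E). Let $m(X)$ be the $C^1$ norm of $e_X$ on a fixed ball $\{|T|\le R_1\}$ that contains $(\Sigma^{1/2}O,\mu)$ for all $\theta$ near $\theta_*$. The function $m$ is continuous. It is constant on orbits, because an affine change of $X$ only applies an orthogonal map to $\hat\gamma_X$.

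For the initial configuration $X_0$, we have $m(X_0)\to0$ in probability. Indeed, $(\bar z,S_N)\to(0,I)$, and $T\mapsto\gamma_N[\varphi\circ T]$ converges locally in $C^1$ to $T\mapsto\gamma[\varphi\circ T]$. The latter is the uniform law of large numbers for dominated families that are continuous in a compact parameter.

In these coordinates the flow is
\[
\dot\theta=\Phi_0(\theta,u),\qquad\dot O=\Omega(\theta,u)O,\qquad u=\bar u(\theta)+e_X\bigl((\Sigma^{1/2}O,\mu)\bigr).
\]
Here $\Omega=\Sigma^{-1/2}(B\Sigma^{1/2}-\frac d{dt}\Sigma^{1/2})$, with $\dot\Sigma=B\Sigma+\Sigma B^\top$. This is a smooth function of $(\theta,u)$. It vanishes at $(\theta_*,\bar u(\theta_*))$, where $B=0$.

\textbf{Step II: an expanding cone.} Take two solutions on an orbit with $m\le m_0$, both with parameter in $\mathcal U$ for all $t\ge0$. Let $\xi=\theta-\theta'$ and $\Delta=O-O'$. The error term in $u$ is bounded by $m_0$ and is $Cm_0$-Lipschitz in $(\theta,O)$. Hence there is $L>0$ such that, for any $\eta>0$ and all sufficiently small $r$ and $m_0$,
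\[
|\dot\xi-Df(\theta_*)\xi|_*\le\eta(|\xi|_*+|\Delta|),\qquad|\dot\Delta|\le L|\xi|_*+\eta|\Delta| .
\]
By Lemma~\ref{lem:grad}, the positive eigenspace $E_+$ of $Df(\theta_*)$ is nontrivial, and it is orthogonal to the negative eigenspace for $\langle\cdot,\cdot\rangle_*$. Write $\xi=\xi_++\xi_-$ accordingly, and let $\lambda_+$ be the least positive eigenvalue. Set
\[
\omega=\frac{\lambda_+}{8L},\qquad q=|\xi_+|_*-|\xi_-|_*-\omega|\Delta| .
\]
Where $q>0$, we have $|\xi|_*\le2|\xi_+|_*$ and $|\Delta|\le|\xi_+|_*/\omega$. So, almost everywhere on that set,
\[
\dot q\ge\bigl(\tfrac34\lambda_+-\eta(5+2/\omega)\bigr)|\xi_+|_*\ge\tfrac12\lambda_+q,
\]
provided $\eta$ is small. As $q$ is bounded, $q(0)\le0$. Thus each slice $(\theta+E_+)\times\{O\}$ contains at most one point whose parameter stays in $\mathcal U$ forever.

\textbf{Step III: trapping has probability zero.} Let $\mathcal T$ be the set of $X\in\mathcal X$ with $m(X)\le m_0$ whose parameter stays in $\mathcal U$ for all $t\geq0$. It is relatively closed in $\mathcal X$. By Step II and Fubini's theorem, for each $X$ the set of invertible affine $T$ with $TX\in\mathcal T$ is Lebesgue-null. A second use of Fubini's theorem shows that $T^{-1}\mathcal T$ is null in $(\R^d)^N$ for some $T$. Hence $\mathcal T$ is null.

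For each integer $k\geq0$, the time-$k$ map of the flow is a $C^1$ local diffeomorphism, so the preimage of $\mathcal T$ under it is null. Since $X_0$ has a density, the event that $m(X_0)\le m_0$ and $\theta^N_t\in\mathcal U$ for all large $t$ has probability zero.

\textbf{Step IV: the particles do not return.} The saddle is nondegenerate, so for small $r$ the field $f$ has no zero on $\partial\mathcal U$. Having fixed $r$, decrease $m_0$ so that $\Phi_0(\theta,u)\ne0$ whenever $\theta\in\partial\mathcal U$ and $|u-\bar u(\theta)|\le m_0$. On $\{m(X_0)\le m_0\}$, Lemma~\ref{lem:global} then shows that the limit set of $\theta^N_t$ avoids $\partial\mathcal U$. This limit set is compact and connected. By Step III, it almost surely does not lie in the interior of $\mathcal U$, so it is disjoint from $\mathcal U$.

Mean and covariance are continuous in $\W$. Hence there is $c>0$, independent of $N$, such that $\theta(\zeta)\notin\mathcal U$ implies $\W(\zeta,\rho_{\theta_*})\ge c$. Since $\rho_t\to\rho_{\theta_*}$ and $\Prob(m(X_0)\le m_0)\to1$, the first claim follows. Fatou's lemma gives $\liminf_N\sup_t\E\W^2(\zeta^N_t,\rho_t)\ge c^2$. Together with Theorem~\ref{thm:main}, this proves the equivalence.
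\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:generic}]
The perturbed potential satisfies Assumption~\ref{ass}. Use the global coordinates $y=(\mu,\frac12(\Sigma+\mu\mu^\top))$ on $\Theta$. In them the perturbed objective is $F+\langle(b,Q),y\rangle$. All its critical points are nondegenerate exactly when $-(b,Q)$ is a regular value of the smooth map $\nabla_yF$. By Sard's theorem, this holds for almost every $(b,Q)$.

Fix such a pair. The critical points are isolated, hence countable, and each is stable or a saddle. The limit set of a solution is compact and connected and consists of critical points, so every solution converges. By Lemma~\ref{lem:grad}, a saddle is a hyperbolic equilibrium with an unstable direction. Its local stable manifold has positive codimension, and its basin is a countable union of preimages of that manifold under the flow. So the basins of the saddles form a null set. The basins of the stable points are open.
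\end{proof}

\end{document}
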